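# THE EXACT SMOOTHNESS NEEDED TO APPROXIMATE $f$-FIXED POINTS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for $f$-fixed points of Bregman relatively $f$-nonexpansive mappings customarily assume that $f$ is uniformly Fréchet differentiable. We determine how far this can be weakened, allowing every method that learns about the mapping by evaluating it. The mapping need not be continuous. Let $f$ be a Gâteaux differentiable, strongly coercive convex function on a reflexive space, bounded on bounded sets and with Fréchet differentiable conjugate. Let $N_f$ be the set where $f$ is not Fréchet differentiable. In a separable space, a method that converges for all such mappings exists if and only if at most countably many lines contain a nondegenerate segment of $N_f$. In a nonseparable space, it exists if and only if every separable subset of $N_f$ is countable. The lower bounds apply to randomized methods and weak convergence. The same criteria govern split equality variational inequality and $f,g$-fixed point problems. We construct a smooth, uniformly convex renorming of $\ell_2$ on which no method works. We also construct a Fréchet smooth one on which a method exists but the algorithm of Belay, Zegeye and Boikanyo fails.

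**2020 Mathematics Subject Classification:** 46B20, 47H09, 47J25, 49J50, 65Y20.

**Keywords:** Bregman relatively $f$-nonexpansive mapping, $f$-fixed point, Fréchet differentiability, lower bound, split equality.

## 1. Introduction

Let $E$ be a reflexive real Banach space, and let $f\colon E\to\mathbb R$ be a Legendre function with conjugate $f^*$ and Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The *residual* of a mapping $G\colon E\to E^*$ is $r_G(x)=\|\nabla f(x)-Gx\|$. We say that

(a) $p$ is an *$f$-fixed point* of $G$, written $p\in F_f(G)$, if $r_G(p)=0$;

(b) $p$ is an *$f$-asymptotic fixed point* of $G$ if $x_k\rightharpoonup p$ and $r_G(x_k)\to0$ for some sequence $\{x_k\}$;

(c) $G$ is *Bregman relatively $f$-nonexpansive*, written $G\in\mathcal G_f$, if $F_f(G)$ is nonempty and contains all $f$-asymptotic fixed points, and
$$D_f(p,\nabla f^*(Gx))\le D_f(p,x)\quad\text{for all }p\in F_f(G),\ x\in E. \tag{1.1}$$

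For $f=\frac12\|\cdot\|^2$ the gradient is the duality mapping $J$. In that case $f$-fixed points appear in the work of Zegeye [16] and, as $J$-fixed points, in that of Chidume and Idu [4]. In 2021, Wega and Zegeye [14] approximated $f$-fixed points that also solve a monotone variational inequality.

In 2023, Belay, Zegeye and Boikanyo [2] considered two such problems coupled by bounded linear mappings $T$ and $S$. They sought a point of
$$\Upsilon=\{(x,u)\in (VI(C,A)\cap F_f(G))\times(VI(D,B)\cap F_g(K)) : Tx=Su\}, \tag{1.2}$$
where $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$. If $C$ is the whole space and $A$, $T$, $S$ vanish, the first component of their Algorithm A is the Halpern–Mann scheme
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(x)+(1-\alpha_n)[\tau\nabla f(x_n)+(1-\tau)Gx_n]\big), \tag{1.3}$$
with $\tau,\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

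Both [2] and [14] require $f$ to be uniformly Fréchet differentiable. Uniform smoothness is also usual for relatively nonexpansive self-mappings; see Matsushita and Takahashi [6], Reich and Sabach [10], and the recent Bregman theorem of Uba [12]. Related hybrid methods are studied in [13]. The closest earlier result with less smoothness that we know is due to Kimura and Takahashi [5]. They proved convergence of a shrinking projection method for self-mappings under a Fréchet differentiable norm.

If $\nabla f$ and $\nabla f^*$ are uniformly continuous on bounded sets, then $G\mapsto\nabla f^*\circ G$ identifies $\mathcal G_f$ with the Bregman relatively nonexpansive self-mappings. Otherwise the two classes may differ, because (b) measures the residual in $E^*$. Since the definitions need only a Gâteaux derivative, we ask the following.

**Question 1.1.** *How smooth must $f$ and $g$ be for some method to solve every consistent problem (1.2)? Does the scheme (1.3) work whenever some method does?*

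We answer the first question for all *admissible* kernels (Definition 2.1), with the criterion given in the abstract (Corollary 3.6). These kernels include every strongly convex, Gâteaux differentiable function that is bounded on bounded sets.

The results are simplest for $f=\frac12\|\cdot\|^2$, where $E$ is reflexive, smooth, strictly convex and has the Kadec–Klee property. In the table, one method has to perform the task for every $G\in\mathcal G_f$.

| Task | Necessary and sufficient condition on the norm |
|---|---|
| Converge to a $J$-fixed point, $E$ separable | Fréchet differentiable at all but countably many unit vectors |
| Converge to a $J$-fixed point, $E$ nonseparable | Fréchet differentiable |
| Find arbitrarily small residuals | Fréchet differentiable |
| Find residual at most $\varepsilon$ within $n(\varepsilon)$ evaluations, given that a solution has norm at most $2$ | Uniformly Fréchet differentiable |

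The answer to the second question is negative. If such a space $E$ is not uniformly smooth, then for every choice of $\tau$ and $\{\alpha_n\}$ the scheme (1.3) fails on $E\oplus_2\mathbb R$ for some mapping and starting point (Theorem 4.3).

Several ingredients are classical. Our positive result adds test points to the shrinking projection method of Takahashi, Takeuchi and Kubota [11], and passes to the limit as in [5]. The model of computation and the use of indistinguishable instances follow Nemirovsky and Yudin [7]. The lower bound builds on the familiar fact that separating half-spaces alone need not locate a set without interior. The new step is to identify exactly when the condition on asymptotic fixed points removes this obstacle.

## 2. Preliminaries

All spaces are real, and *countable* includes finite.

**Definition 2.1.** A convex function $f\colon E\to\mathbb R$ on a reflexive space is *admissible* if it is Gâteaux differentiable, bounded on bounded sets and strongly coercive, and $f^*$ is Fréchet differentiable on $E^*$.

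We use the following standard facts about admissible functions (see [9, 15]). The function $f$ is strictly convex, and $\nabla f$ is a bijection whose inverse $\nabla f^*$ is norm-to-norm continuous. The mapping $\nabla f$ is bounded on bounded sets and norm-to-weak continuous. Hence $D_f$ is continuous and $(y,y')\mapsto\|\nabla f(y)-\nabla f(y')\|$ is lower semicontinuous. The Bregman projection onto a nonempty closed convex set $C$ exists and satisfies
$$D_f(p,P_C^fx)+D_f(P_C^fx,x)\le D_f(p,x)\quad\text{for all }p\in C. \tag{2.1}$$

For a convex function $\varphi$, put $V_\varphi(z,\xi)=\varphi(z)-\langle\xi,z\rangle+\varphi^*(\xi)$. Thus $V_f(z,\xi)=D_f(z,\nabla f^*(\xi))$, and this is convex in $\xi$.

**Lemma 2.2.** (Šmulyan's criterion; see [1, 15]) *Let $\varphi$ be a continuous, convex, Gâteaux differentiable function on a Banach space, and let $z$ be a point. The following are equivalent:*

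(i) *$\varphi$ is Fréchet differentiable at $z$;*

(ii) *$\nabla\varphi$ is norm-to-norm continuous at $z$;*

(iii) *$V_\varphi(z,\xi_k)\to0$ implies $\|\xi_k-\nabla\varphi(z)\|\to0$.*

Applying this to $f^*$, we see that for admissible $f$,
$$D_f(z_k,z)\to0\quad\text{implies}\quad z_k\to z. \tag{2.2}$$

Let $N_f$ be the set of points where $f$ is not Fréchet differentiable. Let $N_f^\varepsilon$ be the set of points each of whose neighbourhoods contains $y,y'$ with $\|\nabla f(y)-\nabla f(y')\|>2\varepsilon$. Each $N_f^\varepsilon$ is closed, and Lemma 2.2 gives
$$N_f=\bigcup_{m\ge1}N_f^{1/m}. \tag{2.3}$$

**Definition 2.3.** An affine line is *singular* if it contains a nondegenerate segment lying in $N_f$. Consider the properties

(L) there are only countably many singular lines;

(P) every separable subset of $N_f$ is countable.

We call $f$ *tame* if either $E$ is separable and (L) holds, or $E$ is nonseparable and (P) holds.

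Under (P) there are no singular lines, so (P) implies tameness in every space. The next lemma is the classical fact that scattered metric spaces are $\sigma$-discrete.

**Lemma 2.4.** *If (P) holds, then $N_f=\bigcup_{j\ge1}M_j$, where distinct points of $M_j$ are at distance at least some $d_j>0$.*

*Proof.* By (2.3), it suffices to decompose $M=N_f^\varepsilon$. A nonempty closed set without isolated points contains a Cantor set, which is separable and uncountable. So the transfinite Cantor–Bendixson derivatives $M^{(\alpha)}$ are eventually empty. Each $z\in M$ is therefore an isolated point of $M^{(\alpha(z))}$ for some ordinal $\alpha(z)$.

Let $M'_m$ consist of those $z\in M$ whose distance from every other point of $M^{(\alpha(z))}$ is at least $1/m$. These sets cover $M$. If $z\ne z'$ lie in $M'_m$ and $\alpha(z)\le\alpha(z')$, then $z'\in M^{(\alpha(z))}$, so $\|z-z'\|\ge1/m$. □

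**Definition 2.5.** A *method* assigns to each finite list $\mathbf a$ of elements of $E^*$ a query $q(\mathbf a)\in E$ and an output $o(\mathbf a)\in E$. On a mapping $G$, it receives the answers $a_n=G(q(a_1,\dots,a_{n-1}))$ and produces the outputs $o(a_1,\dots,a_n)$. In a *randomized method*, all $q(\mathbf a)$ and $o(\mathbf a)$ are Borel measurable, separably valued random points on one probability space.

A method may depend on $E$ and $f$ in any way. Its memory and its computations are unrestricted. A method for (1.2) has this kind of access to $G$ and $K$, and may know all the other data.

For $G\in\mathcal G_f$ and $q\in E$, define the *cut*
$$H_G(q)=\{z\in E:V_f(z,Gq)\le D_f(z,q)\}.$$
The term $f(z)$ cancels, so the inequality is affine in $z$. Hence $H_G(q)$ is closed and convex. It contains $F_f(G)$ by (1.1).

**Lemma 2.6.** *Let $f$ be admissible and $G\in\mathcal G_f$.*

(i) *If $q\in H_G(q)$, then $q\in F_f(G)$. In particular, $F_f(G)=\bigcap_{q\in E}H_G(q)$ is closed and convex.*

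(ii) *If $z\notin N_f$, $q_k\to z$ and $z\in H_G(q_k)$ for all $k$, then $r_G(q_k)\to0$ and $z\in F_f(G)$.*

*Proof.* In (i), we have $V_f(q,Gq)=0$, so $Gq=\nabla f(q)$. In (ii), we have $V_f(z,Gq_k)\le D_f(z,q_k)\to0$. By Lemma 2.2, both $Gq_k$ and $\nabla f(q_k)$ converge in norm to $\nabla f(z)$. Thus $r_G(q_k)\to0$, and $z$ is an $f$-asymptotic fixed point. □

All our hard instances come from the next lemma.

**Lemma 2.7.** *Let $f$ be admissible, $p\in E$, $W\subset E\setminus\{p\}$ and $\varepsilon>0$. Suppose that $G_0\colon W\to E^*$ satisfies*
$$V_f(p,G_0x)\le D_f(p,x)\quad\text{and}\quad\|\nabla f(x)-G_0x\|\ge\varepsilon\qquad(x\in W).$$
*Let $G$ equal $G_0$ on $W$ and the constant $\nabla f(p)$ elsewhere. Then $G\in\mathcal G_f$ and $F_f(G)=\{p\}$.*

*Proof.* Injectivity of $\nabla f$ gives $F_f(G)=\{p\}$, and (1.1) is clear. If $r_G(x_k)\to0$, then $x_k\notin W$ for large $k$. Hence $\nabla f(x_k)\to\nabla f(p)$, and so $x_k\to p$. □

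## 3. Main results

We begin with the positive result, under the following hypotheses.

**Condition 3.1.**

(H1) $f$ and $g$ are admissible and tame on reflexive spaces $E_1$ and $E_2$, and $G\in\mathcal G_f$, $K\in\mathcal G_g$.

(H2) $C\subset E_1$ and $D\subset E_2$ are closed and convex. The mappings $A\colon C\to E_1^*$ and $B\colon D\to E_2^*$ are norm-to-norm continuous and pseudomonotone. For $A$, the latter means that $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(H3) $T\colon E_1\to E_3$ and $S\colon E_2\to E_3$ are bounded linear mappings into a Banach space, and $\Upsilon\ne\emptyset$.

For $z\in E_1$ and $n\ge1$, define a finite set of test points $Q_n^f(z)$ as follows.

* If $f$ satisfies (P), take $M_j,d_j$ from Lemma 2.4. Let $Q_n^f(z)$ consist of $z$ and, for each $j\le n$, the point of $M_j$ at distance less than $d_j/2$ from $z$, if there is one.
* Otherwise $E_1$ is separable and (L) holds. Fix a countable set $\{q_1,q_2,\dots\}$ that is dense in $E_1$ and contains a dense subset of every singular line. Let $Q_n^f(z)=\{q_n\}$.

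Define $Q_n^g$ in the same way.

**Algorithm B.**

**Initialization:** Fix $(x,u)\in E_1\times E_2$. Put $\Phi(y,v)=D_f(y,x)+D_g(v,u)$ and $\Upsilon_1=C\times D$.

**Step 1:** Let $(x_n,u_n)$ minimize $\Phi$ on $\Upsilon_n$.

**Step 2:** Let $y_n$ minimize $\langle Ax_n,\cdot\rangle$ on $\{y\in C:\|y-x_n\|\le1\}$, and put
$$w_{n,j}=x_n+\tfrac1j(y_n-x_n),\qquad 1\le j\le n.$$
Define $w'_{n,j}$ likewise from $B$, $D$ and $u_n$. Choose $\phi_n\in E_3^*$ with $\|\phi_n\|\le1$ and $\langle\phi_n,Tx_n-Su_n\rangle=\|Tx_n-Su_n\|$.

**Step 3:** Let $\Upsilon_{n+1}$ consist of all $(y,v)\in\Upsilon_n$ such that
$$\begin{cases}
y\in H_G(q)\ \text{ for } q\in Q_n^f(x_n),\qquad v\in H_K(q')\ \text{ for }q'\in Q_n^g(u_n),\\
\langle Aw_{n,j},y-w_{n,j}\rangle\le0,\qquad\langle Bw'_{n,j},v-w'_{n,j}\rangle\le0\quad\text{for }j\le n,\\
\langle\phi_n,Ty-Sv\rangle\le0.
\end{cases}$$
Increase $n$ by one and return to Step 1.

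Each iteration uses finitely many evaluations. The algorithm serves to show that the lower bound below is exact, and we make no claim about its efficiency.

**Theorem 3.2.** *Under Condition 3.1, the sequence $\{(x_n,u_n)\}$ of Algorithm B converges strongly to the minimizer of $\Phi$ on $\Upsilon$.*

*Proof.* The sets $\Upsilon_n$ are closed, convex and decreasing. They contain $\Upsilon$ by (1.1) and pseudomonotonicity. The minima in Steps 1 and 2 are attained by reflexivity.

Let $(\bar x,\bar u)$ be the unique minimizer of $\Phi$ on $\Upsilon_\infty=\bigcap_n\Upsilon_n$. Since $\Phi(x_n,u_n)\le\Phi(\bar x,\bar u)$, the iterates are bounded. Every weak cluster point lies in $\Upsilon_\infty$ and minimizes $\Phi$ there. Hence $(x_n,u_n)\rightharpoonup(\bar x,\bar u)$. Moreover,
$$\begin{aligned}
D_f(x_n,\bar x)+D_g(u_n,\bar u)={}&\Phi(x_n,u_n)-\Phi(\bar x,\bar u)-\langle\nabla f(\bar x)-\nabla f(x),x_n-\bar x\rangle\\
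&-\langle\nabla g(\bar u)-\nabla g(u),u_n-\bar u\rangle,
\end{aligned}$$
and the right side has upper limit at most $0$. By (2.2), the convergence is strong. Since $\Upsilon\subset\Upsilon_\infty$, it remains to prove that $(\bar x,\bar u)\in\Upsilon$.

*The split equality.* By Step 3,
$$\|Tx_n-Su_n\|\le\langle\phi_n,T(x_n-\bar x)-S(u_n-\bar u)\rangle\to0.$$
Thus $T\bar x=S\bar u$.

*The variational inequality.* Choose integers $1\le j_n\le n$ with $j_n\to\infty$ and $j_n\|x_n-\bar x\|\to0$, and put $w_n=w_{n,j_n}$. Both $Aw_n$ and $Ax_n$ converge to $A\bar x$. From $\langle Aw_n,\bar x-w_n\rangle\le0$ we get
$$\langle Aw_n,y_n-x_n\rangle\ge j_n\langle Aw_n,\bar x-x_n\rangle\to0.$$
Therefore $\liminf_n\langle Ax_n,y_n-x_n\rangle\ge0$. If $y\in C$ and $\|y-\bar x\|<1$, then $\langle Ax_n,y-x_n\rangle\ge\langle Ax_n,y_n-x_n\rangle$ for large $n$. Hence $\langle A\bar x,y-\bar x\rangle\ge0$, and convexity of $C$ gives $\bar x\in VI(C,A)$.

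*The $f$-fixed point.* The point $\bar x$ lies in $H_G(q)$ for every test point $q$.

Case I: $f$ satisfies (P). If $\bar x\notin N_f$, apply Lemma 2.6(ii) to $x_n\to\bar x$. If $\bar x\in M_j$, then $\bar x\in Q_n^f(x_n)$ for large $n$, and Lemma 2.6(i) applies. Either way, $\bar x\in F_f(G)$.

Case II: $f$ does not satisfy (P). Take $p\in F_f(G)$; we may assume that $p\ne\bar x$. The segment $[p,\bar x]$ lies in every $H_G(q_n)$. By Lemma 2.6(i), each $q_n$ on this segment belongs to $F_f(G)$. By Lemma 2.6(ii) and the density of the $q_n$, so does each point of the segment outside $N_f$. Points of the first kind are dense in the segment if its line is singular. Points of the second kind are dense in it otherwise. Since $F_f(G)$ is closed, $\bar x\in F_f(G)$.

The same arguments apply to $\bar u$. □

We turn to the lower bound. The idea is to give all answers from a countable set, so that a deterministic method can ask only countably many different questions. The solution is then hidden on a segment that these questions miss. The failure of Fréchet differentiability keeps the residual large next to the segment, which Lemma 2.7 requires.

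**Lemma 3.3.** *Let $f$ be admissible on $E$, let $Y\subset E$ be countable, and let $\sigma$ be a closed segment, possibly a single point. Suppose that, for some $\varepsilon>0$, every neighbourhood of every point of $\sigma$ contains $y,y'\in Y$ with*
$$\|\nabla f(y)-\nabla f(y')\|>2\varepsilon. \tag{3.1}$$
*Then there is a Borel mapping $R\colon E\setminus\sigma\to Y$ such that, for all $x\notin\sigma$ and $p\in\sigma$,*
$$D_f(p,Rx)<D_f(p,x)\quad\text{and}\quad\|\nabla f(Rx)-\nabla f(x)\|>\varepsilon. \tag{3.2}$$

*Proof.* For $y\in Y$, let $U_y$ be the set of $x$ for which (3.2) holds for all $p\in\sigma$, with $y$ in place of $Rx$. The first inequality is affine in $p$, so it need only be checked at the endpoints of $\sigma$. By the continuity properties in Section 2, $U_y$ is open.

Let $x\notin\sigma$ and $z=P^f_\sigma x$. By (2.1), $D_f(p,z)<D_f(p,x)$ for $p\in\sigma$. So the first inequality holds for all $y$ in a neighbourhood of $z$. Choose $y,y'\in Y$ in this neighbourhood satisfying (3.1). At least one of them satisfies the second inequality. Thus the sets $U_y$ cover $E\setminus\sigma$. Enumerate $Y$, and let $Rx$ be the first $y$ with $x\in U_y$. □

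**Lemma 3.4.** *Fix a randomized method and a countable set $Y\subset E$. There are a closed separable subspace $E_0\supset Y$ and a finite Borel measure $\nu$ with the following property. Let $\sigma$ be a closed set with $\nu(\sigma)=0$, and let $R\colon E_0\setminus\sigma\to Y$ be Borel. Then, outside a single null event, the method has the same run on all mappings that equal $\nabla f\circ R$ on $E_0\setminus\sigma$. This run is measurable, and all its queries lie in $E_0\setminus\sigma$.*

*Proof.* Enumerate the finite lists with entries in $\nabla f(Y)$, including the empty list, as $\mathbf a^1,\mathbf a^2,\dots$. Let $E_0$ contain $Y$ and the ranges of all the random points $q(\mathbf a^i)$. Put $\nu=\sum_i2^{-i}\nu_i$, where $\nu_i$ is the law of $q(\mathbf a^i)$.

If $\nu(\sigma)=0$, then almost surely every $q(\mathbf a^i)$ lies in $E_0\setminus\sigma$. On this event, induction shows that each query is one of the $q(\mathbf a^i)$, and that each answer lies in $\nabla f(Y)$ and is determined by $R$. The answers take countably many values and $R$ is Borel, so the same induction gives measurability. □

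**Theorem 3.5.** *Let $f$ be admissible on a reflexive space $E$, and fix a randomized method.*

(a) *If $f$ fails (P), there are $\varepsilon>0$ and $G\in\mathcal G_f$, with exactly one $f$-fixed point, such that almost surely every query has residual greater than $\varepsilon$.*

(b) *If $f$ is not tame, there is $G\in\mathcal G_f$, with exactly one $f$-fixed point $p$, such that almost surely the outputs do not converge weakly to $p$.*

*Proof.* (a) By (2.3), some $N_f^\varepsilon$ has an uncountable separable subset $M$. For each point of a countable dense subset of $M$ and each $k\ge1$, choose a pair satisfying (3.1) within distance $1/k$ of that point. Let $Y$ consist of all the chosen points. Then the hypothesis of Lemma 3.3 holds for every singleton in $M$.

Take $E_0,\nu$ from Lemma 3.4. Choose $z\in M$ that is not an atom of $\nu$, and take $R$ from Lemma 3.3 with $\sigma=\{z\}$. Lemma 2.7, with
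$$p=z,\qquad W=E_0\setminus\{z\},\qquad G_0=\nabla f\circ R,$$
gives a mapping $G$. By Lemma 3.4, almost surely all queries lie in $W$, where the residual exceeds $\varepsilon$.

(b) We construct a nondegenerate segment $\Sigma$ and mappings $G_p\in\mathcal G_f$, $p\in\Sigma$, such that $F_f(G_p)=\{p\}$ and the method almost surely has the same run on all of them.

Case I: $E$ is nonseparable. Then (P) fails, and we keep the objects constructed in (a). Since $\nabla f$ is norm-to-weak continuous, $\nabla f(E_0)$ lies in a closed separable subspace of $E^*$. This subspace is proper. By reflexivity, some $v\in E\setminus\{0\}$ annihilates it.

For $x\in W$, the affine function $p\mapsto D_f(p,Rx)-D_f(p,x)$ has linear part $\nabla f(x)-\nabla f(Rx)$, which vanishes at $v$. Therefore (3.2) holds for all $x\in W$ and all $p\in\Sigma=[z,z+v]$. Its first inequality is false when $p=x$, so $\Sigma\cap W=\emptyset$. Lemma 2.7 gives mappings $G_p$ that agree on $W$, and Lemma 3.4 applies.

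Case II: $E$ is separable. Then there are uncountably many singular lines. Let $Y$ be countable and dense, and take $\nu$ from Lemma 3.4; here $E_0=E$.

Only countably many lines contain two atoms of $\nu$. Distinct lines share at most one point, so only countably many lines have positive measure for the nonatomic part of $\nu$. Choose a singular line of neither kind. It contains a nondegenerate closed segment that lies in $N_f$ and has $\nu$-measure zero. By (2.3) and Baire's theorem, a nondegenerate closed subsegment $\Sigma$ lies in some $N_f^\varepsilon$.

The pairs satisfying (3.1) form an open set and $Y$ is dense, so Lemma 3.3 applies with $\sigma=\Sigma$. Lemma 2.7, with $W=E\setminus\Sigma$ and $G_0=\nabla f\circ R$, gives the mappings $G_p$. Again Lemma 3.4 applies.

In both cases, let $\{o_n\}$ be the common sequence of outputs, and choose $\xi\in E^*$ that is not constant on $\Sigma$. The events
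$$\{\langle\xi,o_n\rangle\to\langle\xi,p\rangle\},\qquad p\in\Sigma,$$
are measurable and pairwise disjoint. All but countably many have probability zero. For any $p$ whose event has probability zero, take $G=G_p$. □

**Corollary 3.6.** *Let $f$ be admissible on a reflexive space. The following are equivalent:*

(i) *$f$ is tame;*

(ii) *some deterministic method converges strongly to a point of $F_f(G)$ for every $G\in\mathcal G_f$;*

(iii) *some randomized method, for every $G\in\mathcal G_f$, converges weakly to a point of $F_f(G)$ on an event of positive probability.*

*For admissible $f$ and $g$, there is a method that converges to a solution of every problem (1.2) satisfying (H2), (H3), $G\in\mathcal G_f$ and $K\in\mathcal G_g$ if and only if both $f$ and $g$ are tame.*

*Proof.* The $f$-fixed point problem is the case of (1.2) in which $C,D$ are the whole spaces, $A,B,T,S$ vanish and $K=\nabla g$. Taking $g(t)=t^2/2$ on $\mathbb R$ in Theorem 3.2 gives (i)$\Rightarrow$(ii). Clearly (ii)$\Rightarrow$(iii), and Theorem 3.5(b) gives (iii)$\Rightarrow$(i). The last assertion follows from Theorem 3.2 and this reduction, applied to either component. □

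**Corollary 3.7.** *Let $f$ be admissible on a reflexive space. There is a method that queries points of arbitrarily small residual for every $G\in\mathcal G_f$ if and only if (P) holds.*

*Proof.* Necessity is Theorem 3.5(a). For sufficiency, use Case I of the proof of Theorem 3.2. There either $r_G(x_n)\to0$, or the $f$-fixed point $\bar x$ is itself queried. □

**Remark 3.8.** The lower bound relies on two features of the class $\mathcal G_f$ used in [2, 14]. To see this, run Algorithm B for an arbitrary admissible $f$ with $x_n$ as the only test point. As before, $x_n\to\bar x$ and $V_f(\bar x,Gx_n)\to0$.

First, the mappings may be discontinuous. If $G$ is norm-to-weak continuous, then weak lower semicontinuity gives $V_f(\bar x,G\bar x)=0$, so $\bar x$ is a solution.

Second, the residual is measured in $E^*$. If $f$ is strongly convex and $U=\nabla f^*\circ G$, then $Ux_n\to\bar x$. Thus $\bar x$ is an asymptotic fixed point of $U$ in the ordinary sense. For strongly convex admissible kernels, fixed points of Bregman relatively nonexpansive *self-mappings* can therefore always be approximated. Section 5 gives such kernels for which $f$-fixed points cannot.

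## 4. Applications

In this section $E$ is reflexive, smooth and strictly convex, and has the Kadec–Klee property. Every smooth, uniformly convex space qualifies. The dual norm is then Fréchet differentiable, so $f=\frac12\|\cdot\|^2$ is admissible. We have $\nabla f=J$ and
$$V_f(p,\xi)=\tfrac12\|p\|^2-\langle\xi,p\rangle+\tfrac12\|\xi\|^2\ge\tfrac12(\|p\|-\|\xi\|)^2. \tag{4.1}$$

### 4.1. Approximation of $J$-Fixed Points

Let $Z$ be the set of unit vectors at which the norm is not Fréchet differentiable.

**Corollary 4.1.** *Let $E$ and $f$ be as above. A method that converges to a $J$-fixed point of every $G\in\mathcal G_f$ exists if and only if either $Z$ is empty, or $E$ is separable and $Z$ is countable. A method that finds arbitrarily small residuals for every $G\in\mathcal G_f$ exists if and only if $Z$ is empty.*

*Proof.* We have $N_f=\{tz:t\ne0,\ z\in Z\}$, so (P) holds exactly when $Z=\emptyset$. Each line $\mathbb Rz$ with $z\in Z$ is singular. If $Z$ is countable, every nondegenerate segment in $N_f$ has two points on one of these lines, so there are no other singular lines. Thus (L) holds exactly when $Z$ is countable. Apply Corollaries 3.6 and 3.7. □

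### 4.2. Uniform Bounds on the Number of Evaluations

The space $E$ is uniformly smooth if and only if $E^*$ is uniformly convex. If this fails, there is $\varepsilon_0>0$ such that, for every $\delta>0$, one can find unit vectors $\xi_1,\xi_2\in E^*$ and $e\in E$ with
$$\|\xi_1-\xi_2\|>2\varepsilon_0,\qquad\langle\xi_1,e\rangle>1-\delta,\qquad\langle\xi_2,e\rangle>1-\delta. \tag{4.2}$$

**Theorem 4.2.** *Let $E$ and $f$ be as above, and consider the mappings $G\in\mathcal G_f$ that have a $J$-fixed point of norm at most $2$.*

(a) *If $E$ is uniformly smooth, a deterministic method finds residual at most $\varepsilon$ within a number of queries depending only on $E$ and $\varepsilon$.*

(b) *If $E$ is not uniformly smooth, then for every randomized method, every $n$ and every $\theta>0$, there is such a $G$ for which the first $n$ queries all have residual greater than $\varepsilon_0$ with probability at least $1-\theta$.*

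*Proof.* (a) This is the usual estimate for the Mann iteration $x_1=0$, $Jx_{n+1}=\frac12(Jx_n+Gx_n)$. Let $p\in F_f(G)$ with $\|p\|\le2$. By (1.1) and convexity, $V_f(p,Jx_n)$ is nonincreasing and at most $2$. By (4.1), both $Jx_n$ and $Gx_n$ have norm at most $4$. The square of the dual norm is uniformly convex on bounded sets [15]. Hence there is $c>0$, depending only on $E$ and $\varepsilon$, such that $r_G(x_n)>\varepsilon$ implies
$$V_f(p,Jx_{n+1})\le V_f(p,Jx_n)-c.$$
This can happen at most $2/c$ times.

(b) Choose an integer $m\ge2^n/\theta$. Put $h=1/m$ and $\Gamma=\{1,1+h,\dots,2\}$, and apply (4.2) with $\delta=h^2/32$. Let $\pi(z)$ be the point of $\Gamma$ nearest to $\|z\|$, taking the smaller one in a tie.

Fix $t\in\Gamma$ and put $W_t=\{z:\pi(z)\ne t\}$. For $z\in W_t$, let $t'\in\Gamma$ be the neighbour of $\pi(z)$ in the direction of $t$. Then $|t-\|z\||\ge|t-t'|+h/2$. By (4.1) and (4.2), for $i=1,2$,
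$$V_f(te,t'\xi_i)\le\tfrac12(t-t')^2+4\delta\le\tfrac12(t-\|z\|)^2\le D_f(te,z).$$
Since $t'\ge1$, some $i$ satisfies $\|Jz-t'\xi_i\|>\varepsilon_0$. Put $G_0z=t'\xi_i$ for the least such $i$. Lemma 2.7 gives $G_t\in\mathcal G_f$ with unique $J$-fixed point $te$. This mapping is Borel and takes finitely many values, so the run on it is measurable.

Fix the random outcome. Until a query falls outside $W_t$, each answer is determined by the query $z$ and the sign of $t-\pi(z)$. As $t$ varies, there are therefore at most $2^{k-1}$ possibilities for a $k$-th query preceded only by queries in $W_t$. So fewer than $2^n$ values of $t$ have one of the first $n$ queries outside $W_t$. Averaging over $\Gamma$ gives a $t$ for which this event has probability at most $2^n/(m+1)<\theta$. □

### 4.3. The Halpern–Mann Scheme

In a uniformly convex and uniformly smooth space, (1.3) converges by the theorem of Nilsrakoo and Saejung [8], applied to $J^{-1}G$. For this scheme, Fréchet differentiability is not enough.

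**Theorem 4.3.** *Let $E$ be as above and not uniformly smooth, and let $f=\frac12\|\cdot\|^2$ on $X=E\oplus_2\mathbb R$. Let $\tau,\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. There are $G\in\mathcal G_f$, with a unique $J$-fixed point $p$, and $x_1\in X$ such that $p$ is not a weak cluster point of the sequence (1.3) with anchor $x=0$. If the norm of $E$ is Fréchet differentiable, then $G$ can be chosen norm-to-norm continuous.*

*Proof.* The $E^*$-component of the orbit will jump back and forth along almost flat pieces of the unit sphere. Small moves of the real component will secure (1.1).

*The $E^*$-component.* Divide $\mathbb N$ into consecutive finite intervals $I_k$ with $\prod_{n\in I_k}(1-\alpha_n)\le\frac12$. Choose $\xi_1^k,\xi_2^k$ as in (4.2) with $\delta=\min_{n\in I_k}\alpha_n$. For $n\in I_k$, put
$$\zeta_n=\frac{\xi_1^k+\xi_2^k}{2}+(-1)^n\,\frac{1-\tau}{1+\tau}\cdot\frac{\xi_1^k-\xi_2^k}{2}.$$
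Then $1-\alpha_n\le\|\zeta_n\|\le1$. Put $\varepsilon_1=\varepsilon_0(1-\tau)/(1+\tau)$. Within each interval, $\|\zeta_{n+1}-\zeta_n\|\ge\varepsilon_1$. By interchanging $\xi_1^k$ and $\xi_2^k$ if necessary, successively in $k$, we obtain the same bound between intervals. Define
$$\eta_n=\frac1{1-\tau}\Big(\frac{\zeta_{n+1}}{1-\alpha_n}-\tau\zeta_n\Big).$$

This vector differs by $O(\alpha_n)$ from $(\zeta_{n+1}-\tau\zeta_n)/(1-\tau)$. Hence $\{\eta_n\}$ is bounded and
$$\liminf_{n\to\infty}\|\eta_n-\zeta_n\|\ge\varepsilon_1. \tag{4.3}$$
If $n,n+1\in I_k$, then $(\zeta_{n+1}-\tau\zeta_n)/(1-\tau)$ is one of the unit vectors $\xi_1^k,\xi_2^k$. Put $\kappa_n=1$ if $n$ is the last element of its interval, and $\kappa_n=\alpha_n$ otherwise. Then, for some constant $M>0$,
$$\|\eta_n\|^2-\|\zeta_n\|^2\le M\kappa_n\quad\text{for all }n. \tag{4.4}$$

*The real component.* Set $t_1=0$ and
$$t_{n+1}=(1-\alpha_n)\big(t_n+(1-\tau)s_n\big),$$
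where $s_n\in[\kappa_n,2\kappa_n]$ is chosen so that the $t_n$ are distinct. Then
$$0\le t_{n+1}\le2\sum_{j\le n}\kappa_j\prod_{i=j+1}^n(1-\alpha_i)\le6.$$
Indeed, the terms with $\kappa_j=\alpha_j$ contribute at most $1$ to the sum, and the other terms at most $1+\frac12+\frac14+\cdots=2$.

*The mapping.* Put $L=M+7$ and
$$p=(0,L),\qquad x_n=(J_E^{-1}\zeta_n,t_n),\qquad b_n=(\eta_n,t_n+s_n)\in X^*.$$
By (4.4),
$$2D_f(p,x_n)-2V_f(p,b_n)=\|\zeta_n\|^2-\|\eta_n\|^2+s_n(2L-2t_n-s_n)\ge M\kappa_n>0.$$
By (4.3) and $s_n>0$, the number $\varepsilon_2=\inf_n\|Jx_n-b_n\|$ is positive. Lemma 2.7, with $W=\{x_n:n\ge1\}$ and $G_0x_n=b_n$, gives $G\in\mathcal G_f$ with $F_f(G)=\{p\}$. By construction,
$$Jx_{n+1}=(1-\alpha_n)\big(\tau Jx_n+(1-\tau)Gx_n\big).$$
So $\{x_n\}$ is the sequence (1.3). Since $t_n\le6<L$, the point $p$ is not a weak cluster point.

*Continuity.* Suppose that the norm of $E$ is Fréchet differentiable. We claim that $\{x_n\}$ has no convergent subsequence. Otherwise $J_E^{-1}\zeta_n\to z$ along a subsequence, with $\|z\|=1$ and $\langle\zeta_n,z\rangle\to1$. The vector $\zeta_n$ is a convex combination of $\xi_1^k,\xi_2^k$ with weights at least $\tau/(1+\tau)$. So $\langle\xi_i^k,z\rangle\to1$ for both $i$, along the corresponding indices $k$. By Lemma 2.2, both functionals converge to $J_Ez$, contradicting (4.2).

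For $0\le\lambda\le1$, the vector $Jx_n-(1-\lambda)b_n-\lambda Jp$ has last coordinate at most $-\lambda$. Its norm is also at least $\varepsilon_2-\lambda\sup_j\|b_j-Jp\|$. Hence the distance from $Jx_n$ to the segment $[b_n,Jp]$ is at least some $c>0$ independent of $n$.

Choose a locally finite family of disjoint open balls $U_n$, centred at $x_n$, so small that
$$V_f(p,b_n)<D_f(p,y)\quad\text{and}\quad\|Jy-Jx_n\|<c/2\qquad(y\in U_n).$$
Take continuous functions $\chi_n\colon X\to[0,1]$ supported in $U_n$, with $\chi_n(x_n)=1$. The mapping
$$Gy=Jp+\sum_n\chi_n(y)(b_n-Jp)$$
is continuous and generates the same orbit. By convexity of $V_f(p,\cdot)$, Lemma 2.7 applies to it with $W=\bigcup_nU_n$ and $\varepsilon=c/2$. □

## 5. Examples

Points of Gâteaux but not Fréchet differentiability were studied by Borwein and Fabian [3]. For our purposes the size of the set of such points must be controlled. Below, $|\cdot|$ is the Hilbert norm, $\{e_k\}$ is the standard basis of $\ell_2$, and
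$$\rho(\eta)=\Big(\sum_{k\ge1}\eta_k^2/k\Big)^{1/2}.$$
The function $\rho$ is a weakly sequentially continuous norm on $\ell_2$. Every kernel in this section is strongly convex, Gâteaux differentiable and bounded on bounded sets, and hence admissible.

**Example 5.1.** (*A Huber-type kernel with no convergent method.*) On $\ell_2$, let
$$f(v)=\tfrac12|v|^2+\psi(v),\qquad\psi(v)=\max_{|\eta|\le1}\big\{\langle\eta,v\rangle-\tfrac12\rho(\eta)^2\big\}.$$
The maximizer is unique, so $\psi$ is Gâteaux differentiable. If $|\eta|<1$ and $v=(\eta_k/k)_{k\ge1}$, the maximizer is $\eta$. Moreover,
$$V_\psi\big(v,\eta+(1-|\eta|)e_k\big)=\frac{(1-|\eta|)^2}{2k}\to0.$$
By Lemma 2.2, $v\in N_f$. Thus $N_f$ contains an infinite-dimensional convex set, and (L) fails. By Theorem 3.5, no randomized method converges weakly to an $f$-fixed point of every $G\in\mathcal G_f$.

**Example 5.2.** (*One extra dimension destroys solvability.*) On $\{(t,\eta)\in\mathbb R\times\ell_2:|\eta|<1\}$, define
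$$\Psi(t,\eta)=t^2+\frac{\rho(\eta)^2}{1-|\eta|^2}.$$
This function is differentiable and strictly convex. Indeed, $a^2/c$ is convex for $a\ge0$, $c>0$, is increasing in $a$, and is strictly decreasing in $c$ when $a>0$. Also, $\rho$ is a norm and $1-|\eta|^2$ is strictly concave. The set
$$\Omega=\{\Psi\le1\}=\{(t,\eta):|t|\le1,\ |\eta|\le1,\ \rho(\eta)^2\le(1-t^2)(1-|\eta|^2)\}$$
is therefore a closed, bounded, symmetric, strictly convex neighbourhood of $0$.

Its support function $s(v)=\max_{w\in\Omega}\langle w,v\rangle$ is an equivalent smooth norm. For $v\ne0$, every maximizing sequence $(t^k,\eta^k)$ in $\Omega$ converges weakly to the unique maximizer $(t,\eta)$. By Šmulyan's criterion for norms, $s$ is Fréchet differentiable at $v$ exactly when all these sequences converge strongly.

If $\eta\ne0$, then $|t|<1$, and for large $k$,
$$1-|\eta^k|^2\ge\frac{\rho(\eta^k)^2}{1-(t^k)^2}\longrightarrow\frac{\rho(\eta)^2}{1-t^2}=1-|\eta|^2.$$
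So the convergence is strong. Since $\nabla\Psi(\pm1,0)=(\pm2,0)$, the case $\eta=0$ occurs exactly when $v\in\mathbb R\times\{0\}$. For $v=(1,0)$, the points
$$\Big(\sqrt{1-\tfrac1{3k}},\ \tfrac12e_k\Big)\in\Omega$$
form a maximizing sequence that does not converge strongly.

For $\theta>0$, let $E$ be $\mathbb R\times\ell_2$ with the norm $(|v|^2+\theta s(v)^2)^{1/2}$. This norm is smooth and uniformly convex, and it fails to be Fréchet differentiable at exactly two unit vectors. The norm of $E\oplus_2\mathbb R$ fails at uncountably many. Corollary 4.1 gives the following.

* On $E$, one method converges strongly to a $J$-fixed point of every $G\in\mathcal G_f$, although no method always finds arbitrarily small residuals.
* On $E\oplus_2\mathbb R$, no method always converges, even weakly.

Both spaces are renormings of $\ell_2$, and they are arbitrarily close to it when $\theta$ is small.

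**Example 5.3.** (*A solvable case in which (1.3) fails.*) Let $p_k=1+1/k$, and let $E$ be $\ell_2$ with
$$\|v\|^2=|v|^2+\sum_{k\ge1}\big(|v_{2k-1}|^{p_k}+|v_{2k}|^{p_k}\big)^{2/p_k}.$$
This space is uniformly convex and is an $\ell_2$-sum of smooth planes. The duality mapping acts continuously on each plane and preserves the norm of each component. It is therefore continuous on $E$, so the norm is Fréchet differentiable.

For fixed $t>0$, the $2k$-th coordinate of $J(e_{2k-1}+te_{2k})-Je_{2k-1}$ tends to $1+2t$ as $k\to\infty$. Hence $J$ is not uniformly continuous on bounded sets, and $E$ is not uniformly smooth. On $E\oplus_2\mathbb R$, Algorithm B finds a $J$-fixed point of every $G\in\mathcal G_f$. By Theorem 4.3, the scheme (1.3) fails there for a continuous $G$.

## 6. Conclusions

For admissible kernels on reflexive spaces, we have determined exactly when the split equality problem of [2] can be solved by evaluating $G$ and $K$. Each kernel must satisfy (L) if its space is separable, and (P) if it is not. Gâteaux differentiability is insufficient even for strongly convex kernels, while Fréchet differentiability is sufficient but not necessary. The obstruction depends on allowing discontinuous mappings and on measuring the residual in the dual space.

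For the squared norms of Section 4, uniform smoothness is exactly the condition for a uniform bound on the number of evaluations needed to reach a given residual. For Algorithm A of [2], strong convexity together with Fréchet differentiability does not ensure convergence. We have not characterized the general kernels for which that particular algorithm converges.
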